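\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\noindent\textbf{\textit{\underline{Step #1:}}}\par\smallskip}

\title{Risk sensitive asset management against a deterministic market:
a water-filling formula and the minimal martingale measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
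Deshpande \cite{D} studied the minimal martingale measure (MMM) through a game in which the
market perturbs the drifts of a linear Gaussian factor model by a deterministic feedback gain
and a deterministic trend. If both are unrestricted, the market can choose the MMM, and the
investor can guarantee only the riskless rate. We find what the investor can guarantee when
the gain is fixed and the trend is arbitrary, in every dimension and for every risk parameter
$\theta\ge0$. The answer is a water-filling formula: each eigenvalue of the covariance operator
of returns that lies below its value under the MMM is raised to that value. Mean reversion and
observation of the factor become worthless, while momentum keeps its full value. For zero gain
and a stable factor, the long-run value is a spectral integral and is attained by a
time-invariant linear filter of past returns. If also $\theta>0$ and the factor is stable under
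the MMM, bounded trends suffice to approach this value; without that stability they may not.
We also determine when the riskless strategy is optimal if the gain ranges over a compact
convex set. Finally, for returns with constant volatility and any square-integrable drift, the
riskless strategy is optimal against all added trends only if the returns are Gaussian.
\end{abstract}

\noindent\textbf{Keywords:} Risk sensitive asset management; minimal martingale measure;
zero sum game; water-filling; trend following; stability.

\noindent\textbf{2020 Mathematics Subject Classification:} 91G10, 93E20, 60G15.

\section{Introduction}

Risk Sensitive control Asset Management (RSCAM) ranks an investment strategy $h$ by
\begin{equation}\label{crit}
-\frac{2}{\theta}\log E\big[V^h(T)^{-\theta/2}\big],
\end{equation}
where $V^h$ is discounted wealth and $V^h(0)=1$. Throughout, $\theta\ge0$, and for $\theta=0$
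the criterion means $E\log V^h(T)$. The riskless, or \emph{no-regret}, strategy $h=0$ scores zero.

Bielecki and Pliska \cite{BP} introduced this problem for a linear factor model whose factor
and prices have independent noise. Kuroda and Nagai \cite{KN} allowed correlated noise, and
Nagai and Peng \cite{NP} treated an investor who sees only prices. In this model a bond earns a
constant rate $r$, and $m$ stocks and an $n$-dimensional factor satisfy
\begin{equation}\label{model}
\frac{dS^i}{S^i}=(a+AX)^i\,dt+(\Sigma\,dW)^i,\qquad
dX=(b+BX)\,dt+\Lambda\,dW,\qquad X(0)=x.
\end{equation}
Here $W$ is an $(m+n)$-dimensional Brownian motion that generates the filtration, a prime denotes
transposition, and $\Sigma\Sigma'>0$. No rank condition is placed on $\Lambda$. After replacing
the stocks by portfolios and rotating $W$, we may assume $\Sigma=(I,0)$. Write $W=(W^1,W^2)$ and
$\Lambda=(\Lambda_1,\Lambda_2)$ accordingly. A strategy is any progressively measurable
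$\RR^m$-valued $h$ with $\int_0^T|h|^2dt<\infty$ almost surely. The cumulative excess return and
the wealth are
\[
R(t)=W^1(t)+\int_0^t(a-r1+AX)\,ds,\qquad V^h=\mathcal E\Big(\int h'dR\Big).
\]

For continuous deterministic functions $\eta(t)\in\RR^{(m+n)\times n}$ and $\xi(t)\in\RR^{m+n}$,
which we call the \emph{gain} and the \emph{trend}, put
\[
\frac{d\PP^{\eta,\xi}}{d\PP}=\mathcal E\Big(-\int(\eta X+\xi)'dW\Big)_T .
\]
The F\"ollmer--Schweizer minimal martingale measure (MMM) is
$\hat\PP=\PP^{\hat\eta,\hat\xi}$, where $\hat\eta=\binom A0$ and $\hat\xi=\binom{a-r1}{0}$.
Under it the factor has drift matrix
\[
G=B-\Lambda\hat\eta=B-\Lambda_1A .
\]
The long-run results of \cite{KN,HNS} assume that $G$ is stable, meaning that its eigenvalues
have negative real parts. Fleming and Sheu \cite{FS} and F\"ollmer and Schweizer \cite{FoS}
raised the question of what the MMM has to do with this optimization problem. Puhalskii and
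Stutzer \cite{PS} argued that stability of $B$ is the more natural assumption.

Deshpande \cite{D} approached the question by letting a hostile market choose $(\eta,\xi)$, and
he linked the MMM to the no-regret strategy. His market is free to choose $\hat\PP$ itself, and
then Jensen's inequality shows that no strategy scores more than zero. We ask how close to the
MMM the market can get when its gain is restricted and its trend is not. For $\eta=0$, the
investor knows the slopes $A,B$, but the drifts may contain arbitrary structural breaks and
cycles. Here it is essential that the controls are deterministic, since an adapted trend could
be $\hat\eta X+\hat\xi$. The market's set of measures is neither convex nor stable under
pasting, so the usual Isaacs equation does not describe the game.

Let $\Gamma$ be the covariance operator of returns on $L^2([0,T];\RR^m)$, defined by
$\operatorname{Var}\int_0^Te'dR=\langle e,\Gamma e\rangle$. Under the MMM it is the identity. An
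eigenvalue $\mu_j$ of $\Gamma$ expresses momentum if $\mu_j>1$ and mean reversion if $\mu_j<1$. Set
\[
p=\frac\theta2,\qquad q=\frac{\theta}{\theta+2},\qquad
\psi_\theta(\mu)=\frac1q\log(1-q+q\mu)-\log\mu,\qquad \psi_0(\mu)=\mu-1-\log\mu .
\]
Our main result (Theorem \ref{main}) is that, in the model \eqref{model} with a fixed gain,
the best score that can be guaranteed against all trends is
\begin{equation}\label{WF}
\Psi(T)=\frac12\tr\psi_\theta(\Gamma\vee I)=\frac12\sum_{\mu_j>1}\psi_\theta(\mu_j).
\end{equation}
Thus the worst market acts as the MMM in the mean-reverting directions and leaves the covariance
in the other directions unchanged. The investor observes the factor but gains nothing from it.

Robust long-run investment has mainly been studied against adapted perturbations, as in Knispel
\cite{Kn} and Kardaras and Robertson \cite{KR}. In that setting, with a prescribed invariant
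density, the usefulness of a factor is examined in \cite{IKLT,BIMT}. To our knowledge,
\eqref{WF} is new even for $\theta=0$ and $m=n=1$. Several ideas in its proof come from
elsewhere. The convexity of linear trend-following gains is explained by Dao et al.\ \cite{Dao}.
Replacing a worst deterministic signal by a Gaussian prior is the method of Pinsker \cite{Pin},
and least favourable Gaussian covariances occur in minimax detection \cite{ZP,Bu}. For $\theta=0$
the criterion is the worst-case growth criterion of \cite{GHK}. We bound the value of side
information in the manner of Barron and Cover \cite{BC}, and handle $\theta>0$ by entropy
duality, whose use in RSCAM is developed in \cite{LR}.

\medskip
\noindent\textbf{Key Steps}

\noindent\textbf{Step 1}: We rewrite the game in terms of the Brownian motion of the MMM. A trend
then moves the mean of a Gaussian law and leaves its covariance fixed.

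\noindent\textbf{Step 2}: We prove \eqref{WF} by constructing an optimal strategy and nearly
optimal random trends.

\noindent\textbf{Step 3}: For $\eta=0$ and stable $B$, we compute the long-run value and attain it
with a time-invariant rule. For $\theta>0$ we then identify a role for the Kuroda--Nagai condition:
it lets the market approach this value with bounded trends.

\noindent\textbf{Step 4}: We determine when the no-regret strategy is optimal, first for a compact
convex set of gains and then for non-Gaussian returns with constant volatility. For $\theta=0$,
we also show that Gaussian returns are strictly the worst among stationary ones with a given,
sufficiently regular, spectrum.

\section{The game against a deterministic market}
\step{1}

Let $J(h,\eta,\xi)$ denote \eqref{crit} evaluated under $\PP^{\eta,\xi}$. For a fixed gain, the
problem is as follows.

\medskip
\noindent\textbf{Game (G).} \textit{Find
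$u_\eta(T)=\sup_h\inf_\xi J(h,\eta,\xi)$, where $\xi$ ranges over all continuous deterministic
trends, and find a strategy that attains the supremum.}
\medskip

We write $\|\cdot\|$ for $L^2$ and operator norms and $\|\cdot\|_2$ for the Hilbert--Schmidt
norm. The letter $c$ denotes positive constants that may change from line to line. A continuous
process $Y$ has law $\cN(y,\cC)$ if every $\int_0^Te'dY$ is normal with mean $\langle e,y\rangle$
and variance $\langle e,\cC e\rangle$. Thus $\cN(0,I)$ is Wiener measure. By the Feldman--H\'ajek
theorem \cite{Bo}, a Gaussian law is equivalent to Wiener measure if $y\in L^2$, $\cC$ is
invertible and $\|\cC-I\|_2<\infty$, and is singular to it otherwise. The relative entropy of two
such equivalent laws is
\begin{equation}\label{KL}
H\big(\cN(y,\tilde\cC)\,|\,\cN(z,\cC)\big)
=\tfrac12\|\cC^{-1/2}(y-z)\|^2+\tfrac12\tr\psi_0(\cC^{-1/2}\tilde\cC\cC^{-1/2}).
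\end{equation}
We shall repeatedly use the entropy inequality
\begin{equation}\label{DV}
E_{\QQ}\,Z\le H(\QQ\,|\,\QQ_0)+\log E_{\QQ_0}e^{Z}.
\end{equation}

Put $Y=W+\int(\hat\eta X+\hat\xi)\,dt=(R,Y^2)$. This is a Brownian motion under $\hat\PP$, and
\begin{equation}\label{XY}
dX=(b-\Lambda\hat\xi+GX)\,dt+\Lambda\,dY.
\end{equation}
In particular $Y$ generates the filtration. Let $U_\eta(t,s)$ be the transition matrix of
$B-\Lambda\eta(t)$, and define
\begin{equation}\label{L}
(\cL_\eta v)(t)=v(t)+(\hat\eta-\eta(t))\int_0^tU_\eta(t,s)\Lambda v(s)\,ds .
\end{equation}
This is the identity plus a Volterra operator, so it is invertible. Let $L_\eta$ consist of its
first $m$ rows, and put $\Gamma_\eta=L_\eta L_\eta^*$.

\begin{lem}\label{law}
Under $\PP^{\eta,\xi}$ the process $Y$ has law $\cN(y,\cL_\eta\cL_\eta^*)$, so $R$ has covariance
$\Gamma_\eta$. The map $\xi\mapsto y$ is an affine bijection of the continuous functions, with
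linear part $-\cL_\eta$. Its inverse is
\begin{equation}\label{xi}
\xi_y=\hat\xi+(\hat\eta-\eta)\bar x-y,\qquad
\frac{d\bar x}{dt}=b-\Lambda\hat\xi+G\bar x+\Lambda y,\qquad \bar x(0)=x .
\end{equation}
\end{lem}

\begin{proof}
Under $\PP^{\eta,\xi}$ the process $\tilde W=W+\int(\eta X+\xi)\,dt$ is a Brownian motion, and
\[
dY=\big((\hat\eta-\eta)X+\hat\xi-\xi\big)dt+d\tilde W,\qquad
dX=\big(b-\Lambda\xi+(B-\Lambda\eta)X\big)dt+\Lambda\,d\tilde W .
\]
Solving the second equation gives $\int e'dY=\langle e,y\rangle+\int(\cL_\eta^*e)'d\tilde W$, where
$y=(\hat\eta-\eta)\bar x+\hat\xi-\xi$ and $\bar x=E^{\eta,\xi}X$. It also shows that the linear
part of $\xi\mapsto y$ is $-\cL_\eta$. Taking expectations in \eqref{XY} gives the equation for $\bar x$.
\end{proof}

\begin{lem}\label{budget}
Every strategy satisfies $\hat E[V^h(T)\,|\,Y^2]\le1$, where the conditioning is on the whole
path. Every strictly positive functional of $R$ with $\hat\PP$-expectation one is the terminal
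wealth of a strategy adapted to $R$.
\end{lem}

\begin{proof}
Under $\hat\PP$ the processes $R$ and $Y^2$ are independent. Hence $R$ remains a Brownian motion,
and $V^h$ a positive local martingale, when $\sigma(Y^2)$ is added to the filtration at time zero.
This proves the first claim. The second is the martingale representation theorem for $R$.
\end{proof}

By \eqref{DV} and Lemma \ref{budget}, $\log^+V^h(T)$ is integrable under every law of finite
entropy relative to $\hat\PP$. All expectations of $\log V^h(T)$ below are therefore well defined.

\section{Solving game (G)}
\step{2}

In this section $\eta$ is fixed, and we drop it from $\cL$, $L$ and $\Gamma$. For $\mu\ge0$ put
\[
w(\mu)=q+\frac{1-q}{\mu\vee1}\in(0,1],\qquad \chi(\mu)=1+q(\mu-1)^+ .
\]
These functions satisfy
\begin{gather}
1+p\mu(1-w)=\chi,\qquad \mu/\chi+(1-\mu)^+=1/w,\label{id1}\\
\psi_\theta(\mu\vee1)=(1-w)(\mu-1)-\psi_0(w)-p^{-1}\psi_0(\chi)
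=\psi_0(1/w)+p^{-1}\psi_0(1/\chi).\label{id2}
\end{gather}
Here and below, terms of the form $p^{-1}\psi_0(\cdot)$ are omitted when $\theta=0$. To check the
identities, note that $w=\chi=1$ for $\mu\le1$ and that $\chi=\mu w$ for $\mu>1$. For $\theta>0$,
all three expressions in \eqref{id2} then equal $\log w+p^{-1}\log\chi$. For $\theta=0$,
substitute $w=1/(\mu\vee1)$.

We begin with the investor. Let $Q$ be a self-adjoint Hilbert--Schmidt operator with eigenvalues
$\alpha_j$ and orthonormal eigenfunctions $e_j$, and put $Z_j=\int e_j'dR$. The series
\[
\mathcal I(Q)=\sum_j\alpha_j(Z_j^2-1)
\]
converges $\hat\PP$-almost surely and is the double Wiener--It\^o integral of the kernel of $Q$.
If $Q\ge0$ and $\|Q\|<1$, define
\[
V_Q=\exp\big\{\tfrac12\mathcal I(Q)-\tfrac12\tr\psi_0(I-Q)\big\}
=\prod_j\sqrt{1-\alpha_j}\;e^{\alpha_jZ_j^2/2}.
\]
This is the density of $\cN(0,(I-Q)^{-1})$ with respect to Wiener measure. By Lemma \ref{budget},
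it is an attainable terminal wealth.

\begin{lem}\label{lower}
For every trend, the score of $V_Q$ is at least
\[
\Theta(Q)=\tfrac12\big[\tr Q(\Gamma-I)-\tr\psi_0(I-Q)-p^{-1}\tr\psi_0(I+pL^*QL)\big].
\]
For $\theta=0$ this bound holds under every law of $R$, Gaussian or not, that has covariance
$\Gamma$ and finite entropy relative to Wiener measure.
\end{lem}

\begin{proof}
First let $Q$ have finite rank. Let $z$ and $C$ be the mean and covariance matrix of the vector
$\zeta=(\sqrt{\alpha_j}Z_j)_j$. Then $\mathcal I(Q)=|\zeta|^2-\tr Q$, and $C$ has the same nonzero
eigenvalues as $L^*QL$. For $\theta=0$ the bound follows from $E|\zeta|^2\ge\tr C=\tr Q\Gamma$.
For $\theta>0$ it follows from
\[
Ee^{-p|\zeta|^2/2}=\det(I+pC)^{-1/2}\,e^{-pz'(I+pC)^{-1}z/2}\le\det(I+pC)^{-1/2}
\]
and $\log\det(I+pC)=p\tr C-\tr\psi_0(I+pC)$.

In general, let $Q_l$ be the spectral truncations of $Q$. Then $V_{Q_l}\to V_Q$ almost surely, and
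$\Theta(Q_l)\to\Theta(Q)$ by Lemma \ref{lip}. For $\theta>0$ we apply Fatou's lemma to
$V_{Q_l}^{-p}$. For $\theta=0$, let $H$ be the entropy of the law of $R$. For each $t>0$, \eqref{DV} gives
\[
t\,E|\mathcal I(Q-Q_l)|\le H+\log\hat E\,e^{t|\mathcal I(Q-Q_l)|}.
\]
Since $\hat Ee^{\pm t\mathcal I(Q-Q_l)}\to1$, the upper limit of the right side is at most
$H+\log2$. As $t$ is arbitrary, $\mathcal I(Q_l)\to\mathcal I(Q)$ in $L^1$.
\end{proof}

We turn to the market. It will use a random trend for two purposes: to supply the missing variance
$\Delta=(I-\Gamma)^+$ of the returns, and to hide $Y^2$ in noise. Write
\[
\cC=\cL\cL^*=\begin{pmatrix}\Gamma&\Gamma_{12}\\ \Gamma_{12}^*&\Gamma_{22}\end{pmatrix},
\]
and choose $\gamma\ge1$ with $\gamma^{-1}I\le\cC\le\gamma I$. For $N\ge1$, let $\Pi$ project each
component orthogonally onto the trigonometric polynomials on $[0,T]$ with frequencies
$|2\pi j/T|\le N$. Let $\nu$ be the centred Gaussian law on this finite-dimensional space with
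covariance $\diag(\Pi\Delta\Pi,N\Pi)$. Define $\varepsilon_N\ge0$ by
\[
\varepsilon_N^2=\|(I-\Pi)(\cC-I)\|_2^2+N^{-1}\|\cC-I\|_2^2 .
\]

\begin{prop}\label{upper}
There is a constant $c$, depending only on $\gamma$, such that every strategy satisfies
\begin{equation}\label{up}
\int J(h,\eta,\xi_y)\,\nu(dy)\le\Psi(T)+c\,\varepsilon_N\big(\varepsilon_N+\|\cC-I\|_2\big).
\end{equation}
If $\theta>0$, then $\xi_y$ may be replaced on the left by any trends $\zeta_y$ that depend
continuously on $y$, provided $\theta^{-1}\int\|\zeta_y-\xi_y\|^2\nu(dy)$ is added on the right.
\end{prop}

\begin{proof}
\emph{Reduction to logarithmic utility.} Let $\mathcal D=\diag(p(I-w(\Gamma)),0)$ and
$\tilde\cC=(\cC^{-1}+\mathcal D)^{-1}$. Since $0\le p(1-w)\le q<1$, we have
\begin{equation}\label{bds}
(\gamma+1)^{-1}I\le\tilde\cC\le\gamma I .
\end{equation}
Mark the blocks of $\tilde\cC$ with tildes. The first block row of
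$(I+\cC\mathcal D)\tilde\cC=\cC$, together with \eqref{id1}, gives
\begin{equation}\label{blocks}
\tilde\Gamma=\chi(\Gamma)^{-1}\Gamma,\qquad
\tilde\Gamma_{12}=\chi(\Gamma)^{-1}\Gamma_{12},\qquad
\tilde\Gamma+\Delta=w(\Gamma)^{-1}.
\end{equation}
The operator $\cC^{-1/2}\tilde\cC\cC^{-1/2}=(I+\cC^{1/2}\mathcal D\cC^{1/2})^{-1}$ has the same
eigenvalues, other than $1$, as $\chi(\Gamma)^{-1}$. Let $\QQ_y=\cN(y,\tilde\cC)$. By \eqref{KL}
and Lemma \ref{law}, every trend $\zeta$ satisfies
\[
H(\QQ_y\,|\,\PP^{\eta,\zeta})=\tfrac12\tr\psi_0(\chi(\Gamma)^{-1})+\tfrac12\|\zeta-\xi_y\|^2 .
\]
For $\theta>0$, apply \eqref{DV} to $-p\log V^h(T)$ to obtain
\begin{equation}\label{gibbs}
J(h,\eta,\zeta)\le E_{\QQ_y}\log V^h(T)+\frac1{2p}\tr\psi_0(\chi(\Gamma)^{-1})
+\frac1\theta\|\zeta-\xi_y\|^2 .
\end{equation}
For $\theta=0$ we have $\tilde\cC=\cC$, and so $J(h,\eta,\xi_y)=E_{\QQ_y}\log V^h(T)$.

\emph{Averaging over the trend.} The mixture $\QQ=\int\QQ_y\,\nu(dy)$ is centred Gaussian with
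covariance $\tilde\cC+\diag(\Pi\Delta\Pi,N\Pi)$. Under $\QQ$, the conditional law of $R$ given the
path $Y^2$ is $\cN(z,\Gamma_N)$, where
\[
\Gamma_N=\tilde\Gamma+\Pi\Delta\Pi-\Upsilon,\qquad
\Upsilon=\tilde\Gamma_{12}(\tilde\Gamma_{22}+N\Pi)^{-1}\tilde\Gamma_{12}^*,\qquad
E_\QQ\|z\|^2=\tr\Upsilon .
\]
Apply \eqref{DV} conditionally on $Y^2$, with Wiener measure as the reference law. Lemma
\ref{budget} and \eqref{KL} give
\begin{equation}\label{logb}
E_\QQ\log V^h(T)\le\tfrac12\tr\Upsilon+\tfrac12\tr\psi_0(\Gamma_N).
\end{equation}

\emph{The errors.} By \eqref{bds},
$(\tilde\Gamma_{22}+N\Pi)^{-1}\le(\gamma+1)(I-\Pi)+N^{-1}I$. Since $\chi\ge1$, it follows from
\eqref{blocks} that
\[
\tr\Upsilon\le(\gamma+1)\|\Gamma_{12}(I-\Pi)\|_2^2+N^{-1}\|\Gamma_{12}\|_2^2
\le(\gamma+1)\varepsilon_N^2 .
\]
Also $0\le\Upsilon\le\tilde\Gamma\le\gamma I$, so $\|\Upsilon\|_2^2\le\gamma\tr\Upsilon$. The
operator $\Delta$ is $I-\Gamma$ multiplied by a spectral projection, and hence
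\[
\|\Delta-\Pi\Delta\Pi\|_2\le2\|(I-\Pi)\Delta\|_2\le2\varepsilon_N .
\]
By \eqref{blocks}, these estimates give $\|\Gamma_N-w(\Gamma)^{-1}\|_2\le c\,\varepsilon_N$.

The operator $\Gamma_N$ is a Schur complement of an operator bounded below by $(\gamma+1)^{-1}I$.
Hence both $\Gamma_N$ and $w(\Gamma)^{-1}$ have spectrum in $[(\gamma+1)^{-1},\gamma+1]$. Moreover
$I\le w(\Gamma)^{-1}\le\Gamma\vee I$, so $\tr\psi_0(w(\Gamma)^{-1})\le c\|\cC-I\|_2^2$. Lemma
\ref{lip} now yields
\[
\tr\psi_0(\Gamma_N)\le\tr\psi_0(w(\Gamma)^{-1})
+c\,\varepsilon_N(\varepsilon_N+\|\cC-I\|_2).
\]
Insert this in \eqref{logb} and integrate \eqref{gibbs}, or its counterpart for $\theta=0$, against
$\nu$. The main terms add up to $\Psi(T)$ by the last expression in \eqref{id2}.
\end{proof}

\begin{thm}\label{main}
In the model \eqref{model}, for every $\theta\ge0$, $T>0$ and continuous gain $\eta$,
\[
u_\eta(T)=\tfrac12\tr\psi_\theta(\Gamma_\eta\vee I).
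\]
The supremum is attained by a strategy that uses only past returns. Its terminal wealth is
\begin{equation}\label{Vstar}
V^*=V_{I-w(\Gamma_\eta)}
=\mathrm{const}\cdot\left(\frac{d\,\cN(0,\Gamma_\eta\vee I)}{d\,\cN(0,I)}(R)\right)^{2/(\theta+2)} .
\end{equation}
\end{thm}

\begin{proof}
Take $Q=I-w(\Gamma)$. By \eqref{id1}, the operator $I+pL^*QL$ has the same eigenvalues, other than
$1$, as $\chi(\Gamma)$. Hence $\Theta(Q)=\Psi(T)$ by \eqref{id2}, and Lemma \ref{lower} shows that
$V_Q$ guarantees $\Psi(T)$. Conversely, $\Pi\to I$ strongly as $N\to\infty$, and $\cC-I$ is
Hilbert--Schmidt. Thus $\varepsilon_N\to0$, and \eqref{up} gives $\inf_\xi J(h,\eta,\xi)\le\Psi(T)$
for every $h$. The second form of $V^*$ follows from $Q=(1-q)(I-(\Gamma\vee I)^{-1})$.
\end{proof}

\begin{rem}
Formula \eqref{Vstar} connects the optimal allocation explicitly to the MMM. The optimal wealth is
a power of a likelihood ratio against the MMM. The numerator is the centred law whose covariance
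is, in each eigendirection, the larger of the model's and the MMM's. The upper bound used only
Lemma \ref{budget}, so it would hold even if the investor knew the whole path of $Y^2$ in advance.
\end{rem}

\begin{rem}
The order of play matters. If $\xi$ is announced first, then $R$ has a known law $\cN(y^1,\Gamma)$.
The investor can buy a multiple of the power $1-q$ of its density. A Gaussian integral gives the score
\[
\tfrac12\tr\psi_\theta(\Gamma)+\tfrac{1-q}2\big\langle y^1,((1-q)I+q\Gamma)^{-1}y^1\big\rangle .
\]
Thus $\inf_\xi\sup_hJ$ exceeds $u_\eta(T)$ by at least $\frac12\sum_{\mu_j<1}\psi_\theta(\mu_j)$.
Game (G) has no saddle point in pure strategies once one eigenvalue is below $1$.
\end{rem}

\section{The long-run game and stability under the MMM}
\step{3}

In this section $\eta=0$ and $B$ is stable. Write $\hat k(\omega)=\int e^{-i\omega t}k(t)\,dt$ for
the Fourier transform of a kernel $k$. The spectral density of returns is
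\[
f=FF^*,\qquad F(\omega)=(I,0)+A(i\omega I-B)^{-1}\Lambda .
\]
The function $f-I$ belongs to the Sobolev space $H^1(\RR)$. Define
\begin{equation}\label{rho}
\rho_\theta(f)=\frac1{4\pi}\int_\RR\tr\psi_\theta\big(f(\omega)\vee I\big)\,d\omega<\infty .
\end{equation}

We use the following factorization theorem of Gohberg and Krein \cite{GK}. Suppose that a matrix
function $s$ is Hermitian and positive definite at every $\omega$, and that $s-I$ is the Fourier
transform of an integrable function. Then there is a unique factorization $s=\Phi^*\Phi$ in which
$\Phi-I$ and $\Phi^{-1}-I$ are transforms of integrable functions supported on $[0,\infty)$.

\begin{lem}\label{factor}
Let $f\ge0$ satisfy $f-I\in H^1(\RR)$ and $f(-\omega)=\overline{f(\omega)}$. Then
$w(f)=\Phi^*\Phi$ with $\Phi$ as above, and $\Phi=I-\hat k$ for a real kernel
$k\in L^1\cap L^2$ supported on $[0,\infty)$.
\end{lem}

\begin{proof}
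The function $w$ is positive and Lipschitz, and $w(1)=1$. By Lemma \ref{lip},
$w(f)-I\in H^1(\RR)$. Its inverse transform is then integrable by the Cauchy--Schwarz inequality,
so the factorization exists. Since $\overline{\Phi(-\omega)}$ is another such factor, uniqueness
shows that $k$ is real. Finally,
\[
\Phi-I=\big((\Phi^*)^{-1}-I\big)+(\Phi^*)^{-1}(w(f)-I).
\]
The first term on the right has its kernel on $(-\infty,0]$, and the second is in $L^2$. Hence
$k\in L^2$.
\end{proof}

\begin{thm}\label{long}
Let $B$ be stable and $\theta\ge0$. With $k$ as in Lemma \ref{factor}, put
\begin{equation}\label{hstar}
h^*(t)=\int_0^tk(t-s)\,dR(s).
\end{equation}
Then
\[
\lim_{T\to\infty}\frac{u_0(T)}T=\lim_{T\to\infty}\frac1T\inf_\xi J(h^*,0,\xi)=\rho_\theta(f).
\]
\end{thm}

\begin{proof}
We use the notation $\cT_T$ and $\approx$ from the Appendix. By \eqref{L}, $L=\cT_T(F)$, so
$\Gamma\approx f$. Theorem \ref{main} and Lemma \ref{szego} give $u_0(T)/T\to\rho_\theta(f)$.

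Let $\mathcal K=\cT_T(\hat k)$. The product formula for Wiener integrals gives
\[
\int_0^Th^{*\prime}dR=\tfrac12\mathcal I(\mathcal K+\mathcal K^*),\qquad
\int_0^T|h^*|^2dt=\mathcal I(\mathcal K^*\mathcal K)+\|\mathcal K\|_2^2 .
\]
Thus $V^{h^*}(T)$ is a constant multiple of $\exp\{\frac12\mathcal I(Q_T)\}$, where
\[
Q_T=I-\cT_T(\Phi)^*\cT_T(\Phi).
\]
Since $\Phi^*\Phi=w(f)\le I$, the operator $\cT_T(\Phi)$ is a contraction. Hence $Q_T\ge0$ at every
horizon. By causality $\cT_T(\Phi)^{-1}=\cT_T(\Phi^{-1})$, so $\sup_T\|Q_T\|<1$.

Partition $[0,T]$ into intervals of length $\tau$ with $\tau\|k\|^2<1$. On each of them,
$\int|h^*|^2dt$ is the squared norm of a centred $\hat\PP$-Gaussian element whose covariance has
trace below $1$. Novikov's condition therefore holds on each interval, and $\hat EV^{h^*}(T)=1$ by
\cite[Corollary 3.5.14]{KS}. It follows that $V^{h^*}(T)=V_{Q_T}$, and Lemma \ref{lower} gives
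$\inf_\xi J(h^*,0,\xi)\ge\Theta(Q_T)$.

Finally, $I-Q_T\approx w(f)$ and $I+pL^*Q_TL\approx I+pF^*(I-w(f))F$. By \eqref{id1}, the last
matrix has the same eigenvalues, other than $1$, as $\chi(f)$. Lemma \ref{szego} and \eqref{id2} give
\[
\frac{\Theta(Q_T)}T\to\frac1{4\pi}\int\tr\big[(I-w(f))(f-I)-\psi_0(w(f))
-p^{-1}\psi_0(\chi(f))\big]d\omega=\rho_\theta(f).\qedhere
\]
\end{proof}

\begin{rem}
Without a hostile market, the stationary Riccati strategy can fail to be long-run optimal when risk
aversion is large \cite{HNS,GR}. Theorem \ref{long} holds for all $\theta\ge0$, because
$Q_T\ge0$ keeps every negative moment of wealth finite.
\end{rem}

\begin{rem}\label{scalar}
Let $m=n=1$ and $\delta=G^2+A^2\Lambda_2^2-B^2$. Then $f=1+\delta/(\omega^2+B^2)$. If $\delta\le0$,
then $\|L\|\le1$, and the no-regret strategy is optimal at every horizon. If $\delta>0$, put
$\beta_s=(B^2+s\delta)^{1/2}$. For $\theta>0$ we get
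\[
\rho_\theta(f)=\frac{\beta_q-\beta_0}{2q}-\frac{\beta_1-\beta_0}2,\qquad
k(t)=(\beta_1-\beta_q)e^{-\beta_1t}.
\]
The optimal rule is an exponential moving average of past returns.
\end{rem}

Stability of $G$ has not been needed so far. It enters through \eqref{xi}: to produce a prescribed
mean, the market must solve the factor equation of the MMM. Let $u^M(T)$ be defined like $u_0(T)$,
with the trends restricted by $\sup_t|\xi(t)|\le M$.

\begin{thm}\label{bounded}
Let $B$ be stable and $\theta>0$.
\begin{enumerate}
\item[(i)] If $G$ is stable, or more generally if $G-\Lambda_2D$ is stable for some matrix $D$, then
\[
\lim_{M\to\infty}\limsup_{T\to\infty}\frac{u^M(T)}T=\rho_\theta(f).
\]
\item[(ii)] If a nonzero complex row vector $\ell$ satisfies $\ell G=g\ell$ and $\ell\Lambda_2=0$,
with $\operatorname{Re}g>0$, then for every $M$,
\[
\liminf_{T\to\infty}\frac{u^M(T)}T\ge\rho_\theta(f)+\operatorname{Re}g .
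\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Sections 2 and 3 never use the vanishing of the lower block of $\hat\eta$. Replacing $\hat\eta$
by $\binom AD$ changes $G$ to $G-\Lambda_2D$ and leaves $R$, $\Gamma$ and the game unchanged. We may
therefore assume that $G$ is stable. Let $T\ge1$. The constants below do not depend on $T$.

By Lemma \ref{law}, the operators $\mathcal M=\cL-I$ and $I-\cL^{-1}$ are causal convolutions with
the integrable kernels $\hat\eta e^{Bt}\Lambda$ and $\hat\eta e^{Gt}\Lambda$. Hence $\gamma$ can be
chosen independently of $T$. Also $\cC-I=\mathcal M\cL^*+\mathcal M^*$, so $\|\cC-I\|_2^2\le cT$.

For fixed $s$, the kernels of $\mathcal M$ and $\mathcal M^*$ at $(t,s)$ are uniformly bounded and
have uniformly bounded variation in $t$. Their coefficients at frequency $2\pi j/T$, in the
orthonormal Fourier basis, are thus at most $c\sqrt T/|j|$. Summing the squares over
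$|j|>NT/(2\pi)$ and integrating over $s$ gives
\[
\|(I-\Pi)\mathcal M\|_2^2+\|(I-\Pi)\mathcal M^*\|_2^2\le cT/N .
\]
Consequently $\varepsilon_N^2\le cT/N$.

The covariance of $\nu$ is at most $N\Pi$, so $\int|y(t)|^2\nu(dy)\le cN^2$ for all $t$. By
\eqref{xi} and the stability of $G$, the Gaussian vectors $\xi_y(t)$ have fourth moments bounded by
a constant $c_N$. Let $\zeta_y(t)$ be the projection of $\xi_y(t)$ onto the ball of radius $M$. Then
$|\zeta_y-\xi_y|^2\le|\xi_y|^4/M^2$, and Proposition \ref{upper} gives
\[
u_0(T)\le u^M(T)\le u_0(T)+cTN^{-1/2}+\theta^{-1}c_NTM^{-2}.
\]
Divide by $T$, and let $T$, then $M$, then $N$ tend to infinity.

(ii) We have $\ell\Lambda_1\ne0$, since otherwise $g$ would be an eigenvalue of $B$. By \eqref{XY},
\[
\ell X(T)=\mathrm{const}+\int_0^Te^{g(T-t)}\ell\Lambda_1\,dR(t).
\]
So the event $\Omega_T=\{|\ell X(T)|\le T\}$ depends only on $R$. Under $\PP^{0,\xi}$ with
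$|\xi|\le M$, the Gaussian vector $X(T)$ has uniformly bounded mean and covariance. Hence
$\PP^{0,\xi}(\Omega_T^c)\le ce^{-T^2/c}$.

Under $V^*d\hat\PP$, the process $R$ is Gaussian with covariance $w(\Gamma)^{-1}\ge I$. The real or
the imaginary part of $\ell X(T)$ then has variance at least $e^{2T\operatorname{Re}g}/c$. For large
$T$ it follows that
\[
0<\alpha:=\hat E[V^*1_{\Omega_T}]\le cTe^{-T\operatorname{Re}g}.
\]
The wealth $V=\frac12+V^*1_{\Omega_T}/(2\alpha)$ is attainable by Lemma \ref{budget}. By Theorem
\ref{main},
\[
E^{0,\xi}V^{-p}\le(2\alpha)^pe^{-pu_0(T)}+2^pce^{-T^2/c}
\]
uniformly over $|\xi|\le M$. Take logarithms and use Theorem \ref{long}.
\end{proof}

\begin{rem}
If $G$ has no eigenvalue on the imaginary axis, the Hautus test for stabilizability shows that
exactly one of (i) and (ii) applies. If in addition the factor is spanned by the stocks, so that
$\Lambda_2=0$, the Kuroda--Nagai condition is necessary and sufficient for the conclusion of (i).
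The bet in (ii), on an event that is typical under the model and exponentially cheap, is of the
kind used in \cite{KR}.
\end{rem}

\section{Optimality of the no-regret strategy}
\step{4}

We shall use a simple observation twice. Suppose that a bounded functional $\phi$ of $R$ has mean
zero under Wiener measure, and mean at least $\epsilon>0$ under every law available to the market.
For small $s>0$ the wealth $1+s\phi$ is attainable. By Taylor's formula its score is at least
$s\epsilon-cs^2$ under all these laws. The no-regret strategy is then not optimal.

We first restore the market's control of the gain. Formula \eqref{L} defines $\Gamma_\eta$ for
every bounded measurable $\eta$.

\begin{thm}\label{gains}
Let $\theta\ge0$ and $T>0$. In the model \eqref{model}, let the market choose any trend and any
continuous gain with values in a nonempty compact convex set $K$. Then
$\sup_h\inf_{\eta,\xi}J(h,\eta,\xi)=0$ if and only if $\Gamma_\eta\le I$ for some measurable
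$\eta:[0,T]\to K$.
\end{thm}

\begin{proof}
The measurable $K$-valued gains form a compact metrizable set in the weak topology of $L^2$. If
$\eta_l\to\eta$ weakly, then $U_{\eta_l}\to U_\eta$ uniformly, by the Arzel\`a--Ascoli theorem and
uniqueness for the limiting equation.

Suppose that $\Gamma_\eta\le I$. Mollification gives continuous $K$-valued $\eta_l\to\eta$ in $L^2$.
By \eqref{L}, $\|\Gamma_{\eta_l}-\Gamma_\eta\|_2\to0$. Theorem \ref{main} and Lemma \ref{lip} give
$u_{\eta_l}(T)\to0$, so the investor cannot guarantee a positive score.

Conversely, suppose that $\|\Gamma_\eta\|>1$ for every measurable $K$-valued $\eta$. The formula
\[
(\cL_\eta^*v)(s)=v(s)+\Lambda'\int_s^TU_\eta(t,s)'(\hat\eta-\eta(t))'v(t)\,dt
\]
shows that $\langle e,\Gamma_\eta e\rangle=\|L_\eta^*e\|^2$ is weakly continuous in $\eta$ for each
$e$. By compactness, there are $\sigma>1$ and unit vectors $e_1,\dots,e_l$ such that
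$\max_j\langle e_j,\Gamma_\eta e_j\rangle\ge\sigma^2$ for all $\eta$.

Let $Z$ be standard normal. Choose $z$ so large that $\epsilon=P(|Z|>z)$ satisfies
$P(\sigma|Z|>z)\ge(l+1)\epsilon$, and put
\[
\phi=\sum_{j=1}^l1_{\{|\int e_j'dR|>z\}}-l\epsilon .
\]
Then $\hat E\phi=0$. Shifting a centred normal variable can only increase its two-sided tail, so
$E^{\eta,\xi}\phi\ge\epsilon$ for all $(\eta,\xi)$. The observation above applies.
\end{proof}

\begin{cor}\label{indep}
In Theorem \ref{gains}, assume that $\Sigma\Lambda'=0$ and $\Lambda\Lambda'>0$. Then the no-regret
strategy is optimal if and only if $K$ contains a matrix $\eta$ with $\Sigma\eta=A$. If $K$ is a
Euclidean ball centred at zero, this holds if and only if the MMM is available to the market.
\end{cor}

\begin{proof}
Here $\Lambda_1=0$ and $\Lambda_2$ is invertible. By \eqref{L}, $\Gamma_\eta=I+L_2L_2^*$, where $L_2$
has kernel $(A-\Sigma\eta(t))U_\eta(t,s)\Lambda_2$ for $s<t$. Thus $\Gamma_\eta\le I$ if and only if
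$\Sigma\eta(t)=A$ almost everywhere. The solution of $\Sigma\eta=A$ with least norm is $\hat\eta$.
\end{proof}

\begin{rem}
The corollary makes the link proposed in \cite{D} between independent noise, the MMM and the
no-regret strategy into an equivalence. For correlated noise this equivalence fails. In Remark
\ref{scalar} with $\delta<0$, the market forces the no-regret strategy with zero gain, although
none of its measures is a martingale measure.
\end{rem}

Finally we leave the model \eqref{model}. Let $R^0$ be a continuous $\RR^m$-valued process whose law
on each $[0,T]$ has finite entropy relative to Wiener measure. This includes
$R^0=W^1+\int\lambda\,dt$ for every adapted $\lambda$ with $E\int_0^T|\lambda|^2dt<\infty$ for all
$T$. The market chooses a deterministic $y\in L^2$, and the return is $R=R^0+\int y\,dt$. The
investor observes only $R$. Her strategies are progressively measurable functionals of $R$ that are
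square integrable in time for Wiener-almost every path. Let $\tilde u(T)$ be the best score she can
guarantee.

We use Cram\'er's theorem \cite{Cr}: if a sum of two independent real random variables is normal,
then both are normal. Constants count as normal.

\begin{lem}\label{cramer}
Let the real random variable $\zeta$ be non-normal, and let $Z$ be standard normal. There are
$\epsilon\in(0,1]$ and a uniformly continuous $\phi:\RR\to[-1,1]$ such that $E\phi(Z)=0$ and
$E\phi(\zeta+z)\ge\epsilon$ for every $z\in\RR$.
\end{lem}

\begin{proof}
Convolve the law of $\zeta$ with all nonnegative measures of mass at most one. Convolution with a
fixed law is weak$^*$ continuous, so the resulting set is convex and weak$^*$ compact in
$C_0(\RR)^*$. By Cram\'er's theorem, it does not contain the standard normal law. The Hahn--Banach
theorem gives $\phi_0\in C_0(\RR)$ with $E\phi_0(Z)<\inf_zE\phi_0(\zeta+z)$. Subtract $E\phi_0(Z)$
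and rescale.
\end{proof}

\begin{thm}\label{rigid}
In the setting just described, the following hold.
\begin{enumerate}
\item[(i)] For $\theta\ge0$, we have $\tilde u(T)=0$ if and only if $R^0$ is Gaussian on $[0,T]$
with covariance $\Gamma\le I$.
\item[(ii)] Let $\theta=0$. Suppose that $R^0$ has strictly stationary increments, with a spectral
density $f$ such that $f-I\in H^1(\RR)$. Then $\liminf_{T\to\infty}\tilde u(T)/T\ge\rho_0(f)$,
with equality if and only if $R^0$ is Gaussian.
\end{enumerate}
\end{thm}

\begin{proof}
(i) If $R^0$ is Gaussian, its law is equivalent to Wiener measure by the Feldman--H\'ajek theorem,
and its mean can be absorbed into $y$. The proof of Theorem \ref{main} applies with no second block
and with $\cL=L=\Gamma^{1/2}$. It gives
\begin{equation}\label{gen}
\tilde u(T)=\tfrac12\tr\psi_\theta(\Gamma\vee I),
\end{equation}
which vanishes exactly when $\Gamma\le I$. If $R^0$ is not Gaussian, then $\zeta=\int e'dR^0$ is
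non-normal for some step function $e$ with $\|e\|=1$. Take $\phi$ from Lemma \ref{cramer}, and apply
the observation at the start of this section to $\phi(\int e'dR)$.

(ii) We may assume that $R^0$ is centred and defined for all real times. Its covariance on $[0,T]$ is
$\cT_T(f)$. Define $\Phi$, $k$ and $h^*$ by Lemma \ref{factor} and \eqref{hstar}. The proof of
Theorem \ref{long}, with the last assertion of Lemma \ref{lower}, gives
\begin{equation}\label{base}
\liminf_{T\to\infty}\frac1T\inf_yE\log V^{h^*}(T)\ge\rho_0(f).
\end{equation}
If $R^0$ is Gaussian, equality follows from \eqref{gen} and Lemma \ref{szego}.

Suppose that $R^0$ is not Gaussian. Since $f$ is bounded, $\zeta(v)=\int v'dR^0$ extends
continuously in mean square to $v\in L^2(\RR;\RR^m)$. The Fourier multiplier $\Phi^*$ is boundedly
invertible on this space, and mean-square limits of normal variables are normal. Hence
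$\zeta(\Phi^*e)$ is non-normal for some compactly supported $e$ with $\|e\|=1$. By stationarity we
may take its support in an interval $[0,\tau]$. Choose $\phi$ and $\epsilon$ for this variable by
Lemma \ref{cramer}.

Put $\tilde R=R-\int h^*dt$, $e_j=e(\cdot-j\tau)$ and $\tilde Z_j=\int e_j'd\tilde R$. The stochastic
Fubini theorem gives
\[
\tilde Z_j=\int_0^\infty(\Phi^*e_j)'dR
=\zeta(\Phi^*e_j)-\zeta(1_{(-\infty,0)}\Phi^*e_j)+\int_0^\infty(\Phi^*e_j)'y\,dt .
\]
The first term on the right has the law of $\zeta(\Phi^*e)$. The second does not depend on $y$ and
tends to zero in mean square. The third is deterministic. Since $\phi$ is bounded and uniformly
continuous, $\liminf_j\inf_yE\phi(\tilde Z_j)\ge\epsilon$.

Under the measure with Wiener density $V^{h^*}(T)$, the process $\tilde R$ is a Brownian motion on
$[0,T]$. The variables $\tilde Z_j$ with $(j+1)\tau\le T$ are then independent and standard normal.
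Therefore
\[
V=V^{h^*}(T)\prod_{j\ge0:\,(j+1)\tau\le T}\Big(1+\frac\epsilon2\,\phi(\tilde Z_j)\Big)
\]
is positive with Wiener expectation one, and so is attainable. Since $\log(1+z)\ge z-z^2$ for
$|z|\le\frac12$, \eqref{base} gives
\[
\liminf_{T\to\infty}\frac{\tilde u(T)}T\ge\rho_0(f)+\frac{\epsilon^2}{4\tau}>\rho_0(f).\qedhere
\]
\end{proof}

\appendix
\section{Two facts about traces}

Both lemmas are classical in substance. The second is a form of Szeg\H{o}'s limit theorem
\cite{GS}. We prove the versions used above.

\begin{lem}\label{lip}
Let $P_1,P_2$ be Hermitian matrices, or self-adjoint Hilbert--Schmidt perturbations of the identity.
If $g$ is Lipschitz on an interval containing their spectra, then
$\|g(P_1)-g(P_2)\|_2\le\operatorname{Lip}(g)\|P_1-P_2\|_2$. In particular, suppose that the spectra lie
in a compact subinterval of $(0,\infty)$, and that $\varphi$ is $\psi_0$ or $\psi_\theta(\cdot\vee1)$. Then
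\[
\big|\sqrt{\tr\varphi(P_1)}-\sqrt{\tr\varphi(P_2)}\big|\le c\,\|P_1-P_2\|_2 ,
\]
where $c$ depends only on $\varphi$ and the interval.
\end{lem}

\begin{proof}
Take orthonormal eigenbases $(u_i)$ and $(v_j)$, with eigenvalues $\alpha_i$ and $\beta_j$. Then
\[
\|g(P_1)-g(P_2)\|_2^2=\sum_{i,j}|g(\alpha_i)-g(\beta_j)|^2|\langle u_i,v_j\rangle|^2 ,
\]
which proves the first claim. The function $\psi_\theta$ is smooth, has a double zero at $1$, and is
positive elsewhere. Hence $g=\sqrt\varphi$ is Lipschitz on the interval, and the second claim follows.
\end{proof}

A \emph{symbol} is a bounded matrix function on $\RR$ of the form $s=s_\infty+\hat\kappa$, with
$s_\infty$ constant and $\kappa\in L^2$. Let $\cT_T(s)$ be the compression to $L^2[0,T]$ of the
Fourier multiplier $s$. For a family of operators $P_T$, write $P_T\approx s$ if
$\sup_T\|P_T\|<\infty$ and $\|P_T-\cT_T(s)\|_2^2=o(T)$.

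\begin{lem}\label{szego}
The relation $\approx$ respects sums, adjoints and products. If $P_T\approx s$ and
$\tilde P_T\approx\tilde s$ with $s,\tilde s\in L^2$, then
\begin{equation}\label{pol}
\frac1T\tr(P_T\tilde P_T)\to\frac1{2\pi}\int\tr(s\tilde s)\,d\omega .
\end{equation}
Suppose next that $P_T\approx s$, that $P_T$ and $s(\omega)$ are self-adjoint with spectra in a fixed
compact interval, and that $s-I\in L^2$. If $\varphi$ is continuous on that interval and
$|\varphi(\mu)|\le c(\mu-1)^2$, then
\[
\frac1T\tr\varphi(P_T)\to\frac1{2\pi}\int\tr\varphi(s(\omega))\,d\omega .
\]
\end{lem}

\begin{proof}
Sums and adjoints are immediate. The part of the multiplier $s$ that maps $L^2[0,T]$ to its
orthogonal complement has squared Hilbert--Schmidt norm
\[
\int\min(|t|,T)|\kappa(t)|^2dt=o(T).
\]
Hence $\|\cT_T(\tilde ss)-\cT_T(\tilde s)\cT_T(s)\|_2^2=o(T)$, which handles products. For $s\in L^2$,
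\[
\frac1T\|\cT_T(s)\|_2^2=\int\Big(1-\frac{|t|}T\Big)^+|\kappa(t)|^2dt\to\frac1{2\pi}\int|s|^2d\omega ,
\]
and polarization gives \eqref{pol}.

Now apply \eqref{pol} to $(P_T-I)^{l+1}$ and $P_T-I$ for $l\ge0$. Let $\mu_j$ and $\mu_i(\omega)$ be
the eigenvalues of $P_T$ and $s(\omega)$. The finite measures $T^{-1}\sum_j(\mu_j-1)^2\delta_{\mu_j}$
converge in all moments, and hence weakly, to
\[
\frac1{2\pi}\int\sum_i(\mu_i(\omega)-1)^2\,\delta_{\mu_i(\omega)}\,d\omega .
\]
This limit has no atom at $1$. The function $\varphi(\mu)/(\mu-1)^2$ is bounded, and it is continuous
away from $1$, so its integrals converge.
\end{proof}

\end{document}
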